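# Transpose-free diagonal estimation: column-dependent bounds and a near-optimal algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic diagonal estimator recovers each entry $A_{ii}$ of an implicit $n\times n$ matrix with an error proportional to the off-diagonal norm of row $i$. Applied to $A^T$, it has an error proportional to the off-diagonal norm of column $i$, which can be far smaller. We ask what the second guarantee costs when only products $Av$ are available. Allowing an inverse-polynomial error floor, we show that an error of $\varepsilon$ times the column norm takes
$$\min\{n,\ n^{2/3}+\sqrt n/\varepsilon\}$$
products, up to logarithmic factors. The lower bound holds for all adaptive randomised algorithms. The cost becomes linear in $n$ without adaptivity or without the floor. If the column norms are supplied in advance, reweighting the query vectors reduces it to $O(\log^2 n+\log n/\varepsilon^2)$.

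## 1 Introduction

Many matrices can be applied to a vector although their transposes cannot. Examples include a Jacobian evaluated by finite differences and a transition matrix hidden inside a simulation. The diagonal of such a matrix is usually estimated by the method of Bekas, Kokiopoulou and Saad [2],
$$D=\Big[\sum_{t=1}^s v_t\odot Av_t\Big]\oslash\Big[\sum_{t=1}^s v_t\odot v_t\Big],\tag{1}$$
where the $v_t$ are random and $\odot,\oslash$ act entrywise.

### Rows and columns

Write
$$r_i^2=\sum_{j\ne i}A_{ij}^2,\qquad c_i^2=\sum_{j\neq i}A_{ji}^2,\qquad F^2=\sum_i r_i^2=\sum_i c_i^2 .$$
Baston and Nakatsukasa [1] proved that $O(\log(n/\delta)/\varepsilon^2)$ queries give $|D_i-A_{ii}|\le\varepsilon r_i$ for every $i$, with probability $1-\delta$. They call this guarantee *row-dependent*. At the end of their Section 3 they observe that some entries may be estimated better from $A^T$, for which the bound is $\varepsilon c_i$.

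The difference can be large. A column-stochastic matrix has all $c_i\le1$, while $r_i$ may be of order $\sqrt n$. We therefore ask whether the accuracy obtainable from $A^T$ can be obtained from $A$ alone.

### Contributions

We determine the number of queries needed, up to logarithmic factors, for all $n$ and $\varepsilon$. For fixed $\varepsilon$ it is $n^{2/3}$. To our knowledge the question has not been studied, and the only method previously available was to read all $n$ columns. The bound is sublinear even though approximating the numbers $c_i$ themselves, within any factor, takes $\Omega(n)$ queries.

We also locate the source of the cost. For irreducible $A$, a suitable reweighting of the query vectors reproduces the error distribution of each entry of the transposed estimator. Adequate weights are cheap to find once the column norms are known.

### Outline of this work

Section 2 reviews earlier work and fixes our tools. Section 3 gives the definitions, and Section 4 states the results. Sections 5 and 6 give algorithms for known and unknown column norms. Section 7 proves the lower bounds, and Section 8 concludes.

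## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge2$, $0<\varepsilon\le1$, and arithmetic is exact. A *query* is a product $v\mapsto Av$. A *Gaussian* matrix has independent $N(0,1)$ entries. Vector norms are Euclidean unless marked, and inequalities between vectors are entrywise. The $j$th entry of a query $v$ is $v(j)$. For a matrix $C$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put $T_p(C)=\sum_{i>p}\sigma_i^2$.

### 2.2 Diagonal estimation and previous work

The estimator (1) was analysed further in [3, 4]. Amsel et al. [5] interpret it as row-wise least squares, and show that $\Theta(1/\varepsilon^2)$ queries are optimal for normwise error $\varepsilon F$. Such bounds do not distinguish rows from columns, since $F$ is the same for $A$ and $A^T$. Diag++ [1] and XDiag [6] first remove a low-rank part. XDiag computes $\operatorname{diag}(QQ^TA)$ using products with $A^T$.

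Sun et al. [7] separated left queries from right queries. Without the transpose, near-optimal low-rank approximation [8] and solving linear systems [9] need $n$ queries. Learning from a finite matrix family becomes nearly quadratically more expensive [10]. These works do not treat column-dependent errors in the diagonal.

We use the randomised range finder [11] and ridge leverage scores [12, 13]. Reweighting queries by estimated row norms comes from matrix-free equilibration [14]. The statistic in Lemma 2 is a form of the adjusted $R^2$ of regression; see [15] for related estimates of explained variance. Our lower bounds start from the Gaussian conditioning argument used in [5, 16].

### 2.3 Standard estimates

Let $\Lambda\ge1$. Each of the following *tail bounds* fails with probability at most $2e^{-\Lambda}$ [17, 18].

- **(G1)** If $g\sim N(0,1)$, then $|g|\le\sqrt{2\Lambda}$.
- **(G2)** If $q\ge144\Lambda$, then $|\chi_q^2-q|\le4\sqrt{q\Lambda}\le q/3$.
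- **(G3)** If $G$ is $p\times q$ Gaussian with $q\ge\max\{16p,32\Lambda\}$, then $GG^T\succeq(q/4)I$.

A statement holds *with high probability* if it follows from $O(n)$ such bounds, applied to fresh randomness conditionally on the past. We choose $\Lambda$ at the end, by a union bound.

We also need [11, Theorem 9.1]. Split the right singular vectors of $C$ as $[W_1,W_2]$, with $W_1$ the leading $p$, and let $\Sigma_2$ hold the remaining singular values. Let $Q$ be an orthonormal basis for the range of $C\Xi$, and put $\Xi_l=W_l^T\Xi$. If $\Xi_1$ has full row rank, then
$$\|(I-QQ^T)C\|_F^2\le\|\Sigma_2\|_F^2+\|\Sigma_2\Xi_2\Xi_1^\dagger\|_F^2 .$$
Take $\Xi$ Gaussian with $16p\ge144\Lambda$ columns. Applying (G3) to $\Xi_1$ and (G2) to the rows of $\Xi_2$ gives, with high probability,
$$\|(I-QQ^T)C\|_F^2\le(1+\tfrac{16}3)\,T_p(C)\le7\,T_p(C).\tag{2}$$

## 3 Definitions and Estimators

### 3.1 Column-dependent approximators

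**Definition 1.** An estimator $D$ is a **column-dependent $(\varepsilon,\delta)$-approximator with floor $\eta$** if, for every $A\in\mathbb R^{n\times n}$,
$$\Pr\Big(|D_i-A_{ii}|\le\max\{\varepsilon c_i,\ \eta F\}\ \text{ for all } i\Big)\ge1-\delta .$$

The floor plays the role of a working precision, and enters our query bound only through $\log(1/\eta)$. Theorem 5 shows that it cannot be omitted.

### 3.2 A weighted Gaussian estimator

Fix weights $w\ge0$ and draw an $n\times s$ Gaussian matrix $G$. Let $g_i,y_i\in\mathbb R^s$ be the $i$th rows of $G$ and of $A\operatorname{diag}(\sqrt w)G$. Define
$$D_i^w=\frac{\langle g_i,y_i\rangle}{\sqrt{w_i}\,\|g_i\|^2}\quad(w_i>0),\qquad \hat\rho_i^2=\frac{3\operatorname{dist}(y_i,\mathbb Rg_i)^2}{2(s-1)},\qquad \rho_i^2=\sum_{j\ne i}A_{ij}^2w_j .$$
For $w=\mathbf 1$, the vector $D^w$ is the Gaussian estimator (1), whose error distribution was found in [1].

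**Lemma 1.** *If $s-1\ge144\Lambda$, then with high probability, for all $i$,*
$$\rho_i^2\le\hat\rho_i^2\le2\rho_i^2,\qquad |D_i^w-A_{ii}|\le\rho_i\sqrt{\frac{3\Lambda}{sw_i}}\quad(w_i>0).$$

*Proof.* We have $y_i=A_{ii}\sqrt{w_i}\,g_i+\rho_i\xi_i$, with $\xi_i\sim N(0,I_s)$ independent of $g_i$. The squared distance therefore has law $\rho_i^2\chi^2_{s-1}$, and
$$D_i^w-A_{ii}=\frac{\rho_i}{\sqrt{w_i}}\cdot\frac{g}{\|g_i\|},\qquad g\sim N(0,1)\text{ independent of }g_i.\tag{3}$$
Apply (G1) and (G2). ∎

## 4 Comparing the Cost of Column-Dependent Estimates

**Theorem 1.** *Fix $\alpha\ge2$. The least number of queries used by a column-dependent $(\varepsilon,1/10)$-approximator with floor $n^{-\alpha}$ is*
$$\min\{n,\ n^{2/3}+\sqrt n/\varepsilon\},$$
*up to a factor $O_\alpha(\log^{5/2}n)$.*

This follows from Theorems 3 and 4, together with the option of reading every column. The table compares the settings at $\delta=1/10$, with $\tilde\Theta$ hiding logarithms.

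| Setting | Queries | Source |
|---|---|---|
| $A^T$ available | $O(\log n/\varepsilon^2)$ | [1] |
| Column norms known | $O(\log^2n+\log n/\varepsilon^2)$ | Theorem 2 |
| Norms unknown, floor $n^{-\alpha}$ | $\tilde\Theta(\min\{n,\ n^{2/3}+\sqrt n/\varepsilon\})$ | Theorems 3, 4 |
| Norms unknown, floor $n^{-\alpha}$, non-adaptive | $\Theta(n)$ | Theorem 5 |
| Norms unknown, no floor | $\Theta(n)$ | Theorem 5 |

## 5 Estimation with known column norms

Let $M$ be $A\odot A$ with its diagonal set to zero, so that $\rho_i^2=(Mw)_i$.

**Proposition 1.** *If $A$ is irreducible, there is $w>0$ such that each $D_i^w$ has the same distribution as the $i$th entry of the Gaussian estimator (1) applied to $A^T$.*

*Proof.* The matrix $M\operatorname{diag}(c)^{-2}$ is irreducible and column-stochastic, so it fixes a vector $x>0$. Put $w_i=x_i/c_i^2$. Then $\rho_i^2/w_i=c_i^2$, and the claim follows from (3). ∎

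A one-sided approximation to these weights is enough, and can be found quickly.

**Theorem 2.** *Let $A$ be any square matrix, and let positive numbers $b_i\ge c_i$ be given. Then $O\big((\log n+\varepsilon^{-2})\log(n/\delta)\big)$ queries suffice to obtain $|D_i-A_{ii}|\le\varepsilon b_i$ for all $i$, with probability $1-\delta$.*

*Proof.* The matrix $P=M\operatorname{diag}(b)^{-2}$ has column sums at most one. Start from $x^{(0)}=\mathbf 1$. Given $x^{(t)}$, apply Lemma 1 with $w_i=x_i^{(t)}/b_i^2$ and $O(\Lambda)$ queries, and set $x_i^{(t+1)}=\hat\rho_i^2/4$. Then
$$\tfrac14Px^{(t)}\le x^{(t+1)}\le\tfrac12Px^{(t)} .$$
For $N=\lceil\log_2n\rceil$ we get $\|x^{(N)}\|_1\le1$, so $x^{(N)}\le x^{(0)}$. Hence $x=\sum_{t<N}x^{(t)}$ is positive and satisfies
$$Px\le4\sum_{t=1}^Nx^{(t)}\le4x.$$
The weights $w_i=x_i/b_i^2$ therefore give $\rho_i^2/w_i\le4b_i^2$. Apply Lemma 1 once more, with $O(\Lambda/\varepsilon^2)$ queries. A union bound allows $\Lambda=O(\log(n/\delta))$. ∎

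### Implications

For a column-stochastic matrix we may take $b_i=1$. Every diagonal entry is then found to absolute error $\varepsilon$ with only polylogarithmic dependence on $n$. The row-dependent bound can be worse than reading the whole matrix in this case.

## 6 Estimation with unknown column norms

**Theorem 3.** *Let $0<\eta,\delta<1$ and $L=\log(2n/\eta)$. There is an algorithm using*
$$O\Big(L^2\big(n^{2/3}\Lambda^{1/3}+\sqrt{n\Lambda}/\varepsilon\big)\Big)\ \text{ queries},\qquad\Lambda=O(\log(nL/\delta)),$$
*whose output satisfies, with probability at least $1-\delta$,*
$$|D_i-A_{ii}|\le\max\{\varepsilon\min(r_i,c_i),\ \eta F\}\quad\text{for all }i.$$

Here is the idea. Project away a dominant range $Q$ of dimension about $k$. Without the transpose we cannot compute $(QQ^TA)_{ii}$, but for most $i$ it is at most about $\sqrt{k/n}$ times the norm of column $i$. We may ignore it if $k\lesssim\varepsilon^2n$.

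If the remainder is small, its diagonal is easy to estimate. If it is large, about $n/\sqrt k$ queries identify columns that are provably large. Their diagonal entries need no further accuracy, so these columns can be deleted. Minimising $k+n/\sqrt k$ subject to $k\lesssim\varepsilon^2n$ gives the two terms of the bound.

### 6.1 Detecting large columns

For a matrix $Z$ of rank $k$, let $\Pi$ be the orthogonal projector onto its row space. The leverage scores $\ell_j(Z)=\Pi_{jj}$ sum to $k$. Forward products estimate them as follows.

**Lemma 2.** *Let $k\ge144\Lambda$, let $V$ be Gaussian with $s\ge16k$ columns, and let $H$ be the orthogonal projector onto the row space of $ZV$. With high probability, for all $j$,*
$$\Big|\,\|HV^Te_j\|^2-k-s\ell_j(Z)\Big|\le\tfrac12s\ell_j(Z)+6\sqrt{k\Lambda}.$$

*Proof.* Write $\ell=\ell_j(Z)$, and
$$V^T\Pi e_j=\sqrt\ell\,x,\qquad V^T(I-\Pi)e_j=\sqrt{1-\ell}\,y,$$
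with $x,y\sim N(0,I_s)$. A term with zero coefficient is omitted. The projector $H$ has rank $k$ almost surely, and $Hx=x$. Both $H$ and $x$ are functions of $\Pi V$, so $y$ is independent of them. The quantity inside the absolute value equals
$$\ell(\|x\|^2-s)-\ell k+2\sqrt{\ell(1-\ell)}\langle x,y\rangle+(1-\ell)(\|Hy\|^2-k).$$
By (G1) and (G2), the four terms have absolute values at most
$$s\ell/12,\qquad s\ell/16,\qquad 4\sqrt{s\ell\Lambda}\le s\ell/4+16\Lambda,\qquad4\sqrt{k\Lambda}.$$
Add these and use $16\Lambda\le2\sqrt{k\Lambda}$. ∎

We apply this to a random compression $Z=\Omega C$. For $\lambda>0$, the ridge leverage scores of $C$ are
$$\ell_j^\lambda(C)=\big[C^TC(C^TC+\lambda I)^{-1}\big]_{jj}=\min_x\Big\{\|x\|^2+\frac{\|C(e_j-x)\|^2}\lambda\Big\}\le\frac{\|Ce_j\|^2}{\lambda}.\tag{4}$$
The second equality follows by diagonalising $C^TC$, and the inequality by taking $x=0$.

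**Lemma 3.** *Let $C$ be square, $k\ge144\Lambda$ and $T_{16k}(C)\ge4k\lambda$. Let $\Omega$ be Gaussian with $k$ rows. With high probability, $Z=\Omega C$ has rank $k$ and $\ell_j(Z)\le3\ell_j^\lambda(C)$ for all $j$.*

*Proof.* We have $ZZ^T=\sum_i\sigma_i^2g_ig_i^T$ with independent $g_i\sim N(0,I_k)$. Group the indices into consecutive blocks of size $p=16k$, and apply (G3) to each complete block. This gives
$$ZZ^T\succeq\frac p4\sum_{l\ge1}\sigma_{lp}^2\,I\succeq\frac{T_p(C)}4I\succeq k\lambda I .$$
Let $x$ attain the minimum in (4). It does not depend on $\Omega$, so (G2) gives
$$\sqrt{\ell_j(Z)}=\|Z^\dagger Ze_j\|\le\|x\|+\frac{\|\Omega C(e_j-x)\|}{\sqrt{k\lambda}}\le\|x\|+\sqrt{\tfrac43}\,\frac{\|C(e_j-x)\|}{\sqrt\lambda}.$$
By Cauchy–Schwarz, $\ell_j(Z)\le\frac73\ell_j^\lambda(C)$. ∎

The next lemma bounds how often columns can be deleted. Given $k$ and $\lambda_0>0$, define
$$\Psi(C)=\min_{\lambda\ge\lambda_0}\Big\{\log\det(I+C^TC/\lambda)+20k\log(\lambda/\lambda_0)\Big\}\ge0 .$$

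**Lemma 4.** *Suppose $T_{16k}(C)\ge4k\lambda_0$, and let $\lambda$ attain this minimum. Then $T_{16k}(C)\ge4k\lambda$. Moreover, deleting the rows and columns indexed by a set $J$ decreases $\Psi$ by at least $\sum_{j\in J}\ell_j^\lambda(C)$.*

*Proof.* The first claim is immediate if $\lambda=\lambda_0$. Otherwise the derivative vanishes at $\lambda$, so
$$20k=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda}\le16k+\frac{T_{16k}(C)}\lambda .$$
For the second claim, put $N=I+C^TC/\lambda$. Its inverse has diagonal entries $1-\ell_j^\lambda(C)$. Jacobi's identity for complementary minors and Hadamard's inequality give
$$\frac{\det N_{J^cJ^c}}{\det N}=\det\big((N^{-1})_{JJ}\big)\le\prod_{j\in J}\big(1-\ell_j^\lambda(C)\big)\le\exp\Big(-\sum_{j\in J}\ell_j^\lambda(C)\Big).$$
This accounts for deleting the columns. Deleting rows and minimising again over $\lambda$ can only lower the value further. ∎

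### 6.2 One pass of the algorithm

A pass acts on $B=A-\operatorname{diag}(D)$, where $D$ is the current estimate. A product with a principal submatrix of $B$ costs one query to $A$.

**Algorithm 1.** *Input:* an oracle for $B$ and a tolerance $u>0$. *Output:* for each $i$, either a flag or an estimate $\beta_i$ of $B_{ii}$.

Set $S=\{1,\dots,n\}$, $m=n$ and $\theta=300u/\varepsilon$. While $m>2^{24}\Lambda/\varepsilon^2$, repeat the following.

1. If $|S|\le m/2$, halve $m$ and return to the loop test. Otherwise put $C=B_{SS}$ and
$$k=\big\lfloor\min\{2^{-16}\varepsilon^2m,\ m^{2/3}\Lambda^{1/3}\}\big\rfloor,\qquad s=\big\lceil100\,m\sqrt{\Lambda/k}\,\big\rceil .$$
2. Compute an orthonormal basis $Q$ for the range of $C\Xi$, where $\Xi$ is Gaussian with $256k$ columns. Apply the estimator of Section 3.2, with $w=\mathbf1$ and $s$ queries, to $R=(I-QQ^T)C$. Denote its outputs by $\beta_i,\hat\rho_i$. Call $i$ *bad* if $\|Q^Te_i\|>\varepsilon/8$ or $\hat\rho_i>\theta$.
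3. If at most $m/2$ indices are bad, output $\beta_i$ for the others and remove them from $S$.
4. Otherwise draw Gaussian matrices $\Omega\in\mathbb R^{k\times|S|}$ and $V\in\mathbb R^{|S|\times s}$. Let $H$ project onto the row space of $\Omega(CV)$. Flag, and remove from $S$, every $j$ with $\|HV^Te_j\|^2\ge k+sk/(8m)$.

After the loop, query $e_i$ and output $\beta_i=B_{ii}$ for each remaining $i\in S$.

**Lemma 5.** *Provided none of the tail bounds used in the pass fails:*

1. *every estimate output satisfies $|\beta_i-B_{ii}|\le\frac\varepsilon8\|Be_i\|+\frac u4$;*
2. *every flagged index satisfies $\|Be_j\|\ge2u/\varepsilon$;*
3. *there are $O(\log(2+\|B\|_F/u))$ iterations for each value of $m$, and the total number of queries is*
$$O\Big(\big(n^{2/3}\Lambda^{1/3}+\sqrt{n\Lambda}/\varepsilon\big)\log(2+\|B\|_F/u)\Big).$$

*Proof.* We always have $|S|\le m$. Inside the loop, the parameters satisfy
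$$k\ge144\Lambda,\qquad s\ge100k,\qquad s\ge10^8\Lambda/\varepsilon^2,\qquad6\sqrt{k\Lambda}\le\frac{sk}{16m}.\tag{5}$$

**Step 1: Accuracy of the estimates.** Suppose $i$ is not bad. Lemma 1 and (5) give $|\beta_i-R_{ii}|\le\theta\sqrt{3\Lambda/s}\le u/4$. Also
$$|B_{ii}-R_{ii}|=|\langle Q^Te_i,Q^TCe_i\rangle|\le\tfrac\varepsilon8\|Be_i\|.$$
This proves the first assertion.

**Step 2: Correctness of the flags.** Since $\|Q\|_F^2\le256k\le\varepsilon^2m/256$, at most $m/4$ indices have $\|Q^Te_i\|>\varepsilon/8$. If line 4 is reached, more than $m/4$ indices therefore have $\hat\rho_i>\theta$. By Lemma 1 and (2),
$$m\theta^2/4<2\|R\|_F^2\le14\,T_{16k}(C).$$
Thus $T_{16k}(C)\ge4k\lambda_0$, where $\lambda_0=m\theta^2/(256k)$. Let $\lambda\ge\lambda_0$ attain $\Psi(C)$. By Lemmas 4 and 3, the scores $\ell_j=\ell_j(\Omega C)$ sum to $k$ and satisfy $\ell_j\le3\ell_j^\lambda(C)$.

Lemma 2 and (5) show that
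$$j\text{ flagged}\ \Rightarrow\ \ell_j\ge\frac k{24m},\qquad\qquad j\text{ not flagged}\ \Rightarrow\ \ell_j\le\frac{3k}{8m}.\tag{6}$$
For a flagged index, (4) now gives
$$\|Be_j\|^2\ge\|Ce_j\|^2\ge\frac{\lambda_0k}{72m}=\frac{\theta^2}{18432}\ge\frac{4u^2}{\varepsilon^2}.$$

**Step 3: Counting iterations.** Fix $m$, which fixes $k$ and $\lambda_0$. By (6), the indices flagged in one iteration have total leverage at least $5k/8$. Their total ridge leverage is therefore at least $k/5$, so $\Psi$ falls by at least $k/5$ by Lemma 4.

Taking $\lambda=\lambda_0+\|B\|_F^2/k$ and using $k\lambda_0\ge u^2$, we have at all times
$$0\le\Psi\le k+20k\log(1+\|B\|_F^2/u^2).$$
Hence line 4 runs $O(\log(2+\|B\|_F/u))$ times. A removal in line 3 leaves $|S|\le m/2$, after which $m$ is halved.

An iteration costs $O(s)=O(m^{2/3}\Lambda^{1/3}+\sqrt{m\Lambda}/\varepsilon)$ queries. These costs form a geometric series as $m$ is halved. The final direct queries number at most $\min\{n,2^{24}\Lambda/\varepsilon^2\}=O(\sqrt{n\Lambda}/\varepsilon)$. ∎

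### 6.3 Proof of Theorem 3

We may assume $\Lambda\le\varepsilon^2n$, since otherwise reading all columns is within the stated budget.

**Step 1: Initialisation.** Apply Lemma 1 with $w=\mathbf1$ and $s=\lceil144\Lambda/\varepsilon^2\rceil+1$, and call the estimate $D$. The intervals
$$K_i=\big[D_i-\hat\rho_i\sqrt{3\Lambda/s},\ D_i+\hat\rho_i\sqrt{3\Lambda/s}\,\big]$$
contain $A_{ii}$ and have length at most $\varepsilon r_i$. We keep them until the end. The number $\hat F=\|\hat\rho\|$ lies in $[F,2F]$. Set $u=\hat F$. Then
$$|D_i-A_{ii}|\le\mu_i:=\max\{u,\varepsilon c_i\}\quad\text{for all }i.\tag{7}$$

**Step 2: Halving the tolerance.** While $u>\eta\hat F/2$, run Algorithm 1 on $B=A-\operatorname{diag}(D)$, add $\beta_i$ to $D_i$ for each unflagged $i$, and halve $u$.

We check that (7) is preserved. Before the pass,
$$\varepsilon\|Be_i\|\le\varepsilon c_i+\mu_i\le2\mu_i .$$
If $i$ is not flagged, its new error is at most $\mu_i/4+u/4\le\mu_i/2$. If $i$ is flagged, then $2u\le\varepsilon c_i+\mu_i$, which forces $\varepsilon c_i\ge u$. Its unchanged error is then at most $\varepsilon c_i$. In both cases (7) holds with $u/2$ in place of $u$.

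On termination $u\le\eta F$. Project each $D_i$ onto $K_i$. This does not increase its error, and makes that error at most $\varepsilon r_i$ as well.

**Step 3: Cost and failure probability.** There are $O(L)$ passes. In each, (7) gives
$$\|B\|_F\le2F+\sqrt n\,u\le(4/\eta+\sqrt n)u.$$
Lemma 5 then yields the stated number of queries, and we abort if this budget is exceeded. Up to the first failure of a tail bound there are $O(L^3)$ iterations, each using $O(n)$ tail bounds. Thus $\Lambda=\log(nL^3/\delta)+O(1)$ makes the failure probability at most $\delta$. ∎

## 7 Lower bounds

**Theorem 4.** *A column-dependent $(\varepsilon,1/10)$-approximator with floor $\eta\le n^{-2}$ needs $\Omega(\min\{n,\ n^{2/3}+\sqrt n/\varepsilon\})$ queries.*

**Theorem 5.** *Such an approximator needs $\Omega(n)$ queries if its queries are non-adaptive, or if $\eta=0$.*

The proofs use the guarantee for only one entry at a time. We may assume that $n$ is large and, by Gram–Schmidt, that the algorithm makes exactly $s$ orthonormal queries. A *transcript* consists of the random seed, the queries and the answers. Distances between transcripts are total variation distances between their laws.

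We use the following two-point argument. Suppose two input distributions have $A_{jj}=0$ and $A_{jj}=\Delta>0$ respectively. Suppose that under each, $\max\{\varepsilon c_j,\eta F\}<\Delta/2$ with probability at least $0.96$. The event $D_j<\Delta/2$ then has probability at least $0.86$ under the first and at most $0.14$ under the second. The transcripts must therefore be at distance greater than $1/2$.

### 7.1 Hiding a column

Consider an algorithm making orthonormal queries $v_1,\dots,v_s$ to a $k\times n$ matrix $G$. Fix $j$. Under $\mathbb P$, let $G$ be Gaussian. Under $\mathbb P_z$, replace its $j$th column by a fixed vector $z$ with $\|z\|\le1$. Put
$$\tau_t=\sum_{l\le t}v_l(j)^2,\qquad\tau=10^{-4}/\sqrt k .$$
The *stopped* run halts as soon as it chooses a query with $\tau_t>\tau$, without receiving the answer.

**Lemma 6.** *The stopped transcripts under $\mathbb P$ and $\mathbb P_z$ are at distance at most $0.01$.*

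*Proof.* Condition on the seed. Under $\mathbb P$, each answer $x_t=Gv_t$ is $N(0,I_k)$ given the past. Given $t$ answers, the column $Ge_j$ has law $N(w_t,(1-\tau_t)I)$, where $w_t=\sum_{l\le t}v_l(j)x_l$.

Let $\varphi_a$ be the density of $N(0,aI_k)$. The density of a sequence of answers is the same as if the queries it elicits had been fixed beforehand. Bayes' formula therefore shows that, if $N$ queries are answered, the likelihood ratio of the stopped transcript is
$$\frac{d\mathbb P_z}{d\mathbb P}=\frac{\varphi_{1-\tau_N}(z-w_N)}{\varphi_1(z)}.$$

Set $w=w_N+\sqrt{\tau-\tau_N}\,\xi$, with a fresh $\xi\sim N(0,I_k)$. Under $\mathbb P$, this is a sum of conditionally Gaussian increments whose predictable variances total $\tau$. Hence $w\sim N(0,\tau I)$, as one checks by stopping the martingale $\exp(\mathrm i\langle\omega,w_t\rangle+\tau_t\|\omega\|^2/2)$.

The likelihood ratio equals $\mathbb E_\xi[\varphi_{1-\tau}(z-w)/\varphi_1(z)]$. By Jensen's inequality, the distance is at most
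$$\tfrac12\,\mathbb E\Big|\frac{\varphi_{1-\tau}(z-w)}{\varphi_1(z)}-1\Big|=d_{\rm TV}\big(N(\tau z,\tau(1-\tau)I),\ N(0,\tau I)\big).$$
The relative entropy of the first Gaussian with respect to the second is
$$\tfrac k2\big(-\tau-\log(1-\tau)\big)+\tfrac\tau2\|z\|^2\le\tfrac12(k\tau^2+\tau).$$
Pinsker's inequality bounds the distance by $\frac12\sqrt{k\tau^2+\tau}<0.01$. ∎

The distance between two full transcripts is at most the distance between the stopped ones, plus the probability of stopping under either law. Summing $\tau_s$ over $j$ gives $s$, so some $j$ has $\mathbb E\tau_s\le s/n$ under $\mathbb P$. Markov's inequality gives the following.

**Corollary 1.** *Suppose $s\le10^{-6}n/\sqrt k$, and choose such a $j$. Then $\mathbb P(\tau_s>\tau)\le0.01$, and the full transcripts under $\mathbb P$ and $\mathbb P_z$ are at distance at most $0.02$ whenever $\|z\|\le1$.*

Taking $k=1$ and $A=\mathbf 1G$ shows that even deciding which $c_j$ vanish takes $\Omega(n)$ queries.

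### 7.2 Proof of Theorem 4

**Step 1: The term $n^{2/3}$.** Let $k=\lceil n^{2/3}\rceil$, and suppose $s\le10^{-6}n/\sqrt k$. In particular, $s\le k/16$. Draw an $n\times k$ Gaussian matrix $U$. If $U$ is regarded as part of the seed, running the estimator on $UG$ is an algorithm that queries $G$. Choose $j$ by Corollary 1.

Write
$$X_t=[Gv_1,\dots,Gv_t],\qquad a_t=(v_1(j),\dots,v_t(j))^T,\qquad\mathcal I_t=a_t^T(X_t^TX_t)^{-1}a_t ,$$
with $\mathcal I_0=0$, and $\mathcal I_t=\infty$ if the inverse does not exist. Under $\mathbb P$, the matrix $X_s$ is Gaussian. By (G3), $X_s^TX_s\succeq I$ with probability at least $0.99$. Thus $\mathbb P(\mathcal I_s>\tau)\le0.02$, and
$$\mathbb P_0(\mathcal I_s>\tau)\le0.04.\tag{8}$$

Now draw $G$ from $\mathbb P_0$, so that its $j$th column is zero. Compare the inputs
$$A=UG\qquad\text{and}\qquad A=UG+e_je_j^T .$$
Both have $c_j=0$, and $A_{jj}$ is $0$ and $1$ respectively. Since $\mathbb EF^2\le n^2k$, we have $\eta F\le5\sqrt k/n<1/2$ with probability at least $0.96$.

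Condition on $G$, on the estimator's seed, and on every row of $U$ except the $j$th, which we call $u_j$. With $x_t=Gv_t$, the only new information in answer $t$ is its $j$th entry. This is $u_j^Tx_t$ for the first input and $u_j^Tx_t+v_t(j)$ for the second. Given the earlier answers, it is Gaussian in both cases. The common variance and the difference of the means are
$$\sigma_t^2=\operatorname{dist}(x_t,\operatorname{range}X_{t-1})^2,\qquad d_t=v_t(j)-x_t^TX_{t-1}(X_{t-1}^TX_{t-1})^{-1}a_{t-1}.$$
The block inverse formula gives $d_t^2/\sigma_t^2=\mathcal I_t-\mathcal I_{t-1}$. In particular, $\mathcal I_t$ is nondecreasing.

Stop before answering the first query with $\mathcal I_t>\tau$. By the chain rule, the relative entropy between the two stopped runs is at most $\tau/2$, so their distance is at most $0.01$. Averaging over the conditioning and using (8), the full transcripts are at distance at most $0.05$. This contradicts the two-point argument. Hence $s=\Omega(n^{2/3})$.

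**Step 2: The term $\sqrt n/\varepsilon$.** We may assume $\varepsilon\le1/5$, since otherwise Step 1 suffices. Let $k=\lceil18\varepsilon^2n\rceil\le n$. Partition the indices into $k$ nonempty sets of size at most $2n/k$. Let the columns of $U$ be their normalised indicator vectors. Then $U^TU=I$, and every row of $U$ has norm at least $\sqrt{k/(2n)}\ge3\varepsilon$.

Suppose $s\le10^{-6}n/\sqrt k$. Run the estimator on $A=UG$, and choose $j$ by Corollary 1. Let $u_j$ be row $j$ of $U$, and put $\Delta=\|u_j\|$. Compare $z=0$ with $z=u_j/\Delta$.

These give $A_{jj}=0$ and $A_{jj}=\Delta$. In both cases $c_j\le\|Uz\|\le1$, so $\varepsilon c_j\le\Delta/3$. Since $\mathbb EF^2\le nk$, we also have $\eta F\le5\sqrt{nk}/n^2<\Delta/2$ with probability at least $0.96$. The transcripts are at distance at most $0.04$, again a contradiction. Therefore
$$s>\frac{10^{-6}n}{\sqrt{18\varepsilon^2n+1}}=\Omega(\min\{n,\sqrt n/\varepsilon\}).$$
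Together with Step 1, this proves the theorem. ∎

### 7.3 Proof of Theorem 5

**Non-adaptive queries.** Suppose $s\le10^{-6}n$. The queries do not depend on the input, so we can choose $j$ with $\mathbb E\tau_s\le s/n$ before choosing the matrix. Take $k=1$, $A=e_jG$ and $z\in\{0,1\}$. Then $c_j=0$ and $A_{jj}=z$, and $F\le5\sqrt n$ with probability at least $0.96$. Corollary 1 contradicts the two-point argument.

**No floor.** Suppose $s\le n/100$. Take $k=n$ and $A=G\Gamma$, where $\Gamma=\operatorname{diag}(\gamma)$ is positive. The $\gamma_i^2$ are independent and uniform on
$$\{(\tau/2)^l:\ 1\le l\le n\}.$$
Given $\Gamma$, the estimator's queries $v_t$ amount to queries $\Gamma v_t$ to $G$. We apply Section 7.1 to their orthonormalisation, with $\Gamma$ included in the seed. Then $\tau_t$ is the maximum of $\gamma_j^2v(j)^2/\|\Gamma v\|^2$ over nonzero $v\in\operatorname{span}(v_1,\dots,v_t)$. Equivalently,
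$$\frac{\tau_t}{1-\tau_t}=\gamma_j^2h_t,\qquad h_t=\sup_v\frac{v(j)^2}{\sum_{i\ne j}\gamma_i^2v(i)^2}\in[0,\infty].$$

Choose $j$ with $\mathbb E\tau_s\le s/n$ under $\mathbb P$. The probability of stopping at a query with $\tau_t\ge1/2$ is at most $0.02$ under $\mathbb P$. By Lemma 6 it is at most $0.03$ under $\mathbb P_0$.

Any other stop requires $\tau<\gamma_j^2h_t<1$ for some $t$. Under $\mathbb P_0$ the matrix $A$ does not involve $\gamma_j$, so each $h_t$ is independent of $\gamma_j$. For each $t$, at most one of the $n$ possible values of $\gamma_j$ satisfies these inequalities. The total stopping probability under $\mathbb P_0$ is thus at most $0.03+s/n\le0.04$.

By Lemma 6, the full transcripts under $\mathbb P_0$ and $\mathbb P_{e_j}$ are at distance at most $0.06$. Both inputs have $c_j=0$, so with $\eta=0$ the estimator must return $A_{jj}$ exactly. This entry is $0$ under the first law and $\gamma_j>0$ under the second. The event $D_j=0$ must then have probabilities at least $0.9$ and at most $0.1$, a contradiction. ∎

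## 8 Conclusion

### 8.1 Summary

Forward products can give every diagonal entry the better of its row-dependent and column-dependent accuracies, down to an inverse-polynomial floor. Up to logarithms, the optimal cost is $n^{2/3}$ for $\varepsilon\ge n^{-1/6}$, then $\sqrt n/\varepsilon$ until $\varepsilon=n^{-1/2}$, and $n$ thereafter. The polynomial dependence on $n$ disappears when the column norms are known.

### 8.2 Future Work

1. What is the optimal dependence on $\log(1/\eta)$? Theorem 3 gives essentially a quadratic dependence, and Theorem 5 shows that some dependence is necessary.
2. How many rounds of adaptivity are needed? One round forces $\Omega(n)$ queries, while our algorithm uses polylogarithmically many rounds.
3. Can Algorithm 1 be made practical? Its constants are large and were chosen for the proof, and we have not tested it numerically.
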